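\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem (Informal)}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\onl}{\textsc{Online}}
\newcommand{\off}{\textsc{Offline}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Mn}{M$^\natural$}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Increasing Compensations: The Bayes Selector Beats $1-1/e$\\ for Matchings, Matroids and Gross Substitutes}
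\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes Selector takes, at each step, the action that a prophet is least likely to regret. Vera and Banerjee proved that it has constant regret when a few types arrive many times, and left open whether it has a strong approximation guarantee for online stochastic matching. We show that it does. Under arbitrary i.i.d.\ arrivals it collects at least $1-\frac{2}{3e}>0.754$ of the expected offline optimum, and this remains true under any matroid constraint on the resources. With one change, a constant discount on opportunity costs, it collects $\frac{e}{e+1}>0.731$ of the optimum for every gross-substitutes objective. To our knowledge, no policy was known to beat $1-1/e$ for general matroids or for gross substitutes. For coverage objectives we show that no policy can. Both guarantees come from one property of the compensated coupling: under a static rule, the expected compensation owed to the prophet is nondecreasing over time.
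\end{abstract}

\begin{flushright}
\textit{``Life can only be understood backwards; but it must be lived forwards.''}\\ --- S{\o}ren Kierkegaard
\end{flushright}

\section{Introduction}

A platform that must assign a request right now usually has two tools at hand: a simulator of future demand, and a solver for the problem in which all demand is known. The obvious way to combine them is to sample some futures, solve each one, and take the action that looks best in hindsight. This heuristic is optimistic, since it values every action as if all later decisions will be made by a prophet. It is therefore natural to ask: \emph{how much of the prophet's value can be collected by imitating the prophet?}

Vera and Banerjee~\cite{VB} formalized the heuristic as the \emph{Bayes Selector}. They analyzed it through the \emph{compensated coupling}, which writes the regret as a sum of payments that make the prophet follow the policy. When there are few types and each arrives many times, concentration makes these payments summable, and the regret is constant.

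In online stochastic matching, by contrast, a typical type may arrive once or never, and linear regret can be unavoidable. Vera and Banerjee observed that the Bayes Selector minimizes each term of an exact formula for the regret, showed that it is nevertheless suboptimal, and posed its approximation guarantee as an open problem~\cite[Section~5.2]{VB}. The difficulty is that the policy is defined through probabilities of global events in a random graph, which depend on the state in no evident way.

We resolve this problem by an argument that uses neither concentration nor the graph. It needs only that arrivals are \emph{substitutes} for the prophet. As a result, it applies to classes of problems for which the classical ratio $1-1/e$ was the best known for any policy.

\subsection{Our Contributions}

\begin{enumerate}
\item \emph{Technical}: We prove that static rules have \emph{increasing compensations}. It follows that, with $t$ arrivals to go, the Bayes Selector pays at most $1/t$ times the regret of the best static rule. This holds in every state, whatever the number of types or resources.
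\item \emph{Methodological}: We use the compensated coupling to obtain competitive ratios. The coupling enters twice: it measures the loss, and it certifies that past losses have left spare capacity, which limits future losses.
\item \emph{Algorithmic}: We obtain ratios above $1-1/e$ for all matroids and all gross-substitutes objectives, from policies that need only a simulator and an offline solver.
\end{enumerate}

\paragraph{Organization of the paper:}
Section~\ref{sec:model} defines the problem and shows that diminishing returns alone do not allow a ratio above $1-1/e$. Section~\ref{sec:tool} proves the main lemma and states the policy. Section~\ref{sec:matching} treats matchings and matroids, and Section~\ref{sec:gs} treats gross substitutes. Together they give the following.

\begin{informal}
For every horizon and every i.i.d.\ arrival distribution, the Bayes Selector is $(1-\frac{2}{3e})$-competitive for Online Matching under any matroid constraint. With opportunity costs multiplied by $\frac{e}{e+1}$, it is $\frac{e}{e+1}$-competitive for any monotone gross-substitutes objective.
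\end{informal}

On ordinary bipartite graphs our ratio is below the optimal $1-e^{1-e}\approx 0.82$, which a different policy attains~\cite{DFM}. What is new there is that the unmodified Bayes Selector combines its constant regret in large markets with a ratio above $3/4$ in all markets. For general matroids and gross substitutes, the ratios themselves are the best we know of.

\subsection{Related Work}

\paragraph{Hindsight Policies:}
Policies that average over hindsight solutions have a long history in stochastic optimization~\cite{MV}. Following~\cite{VB}, Besbes, Kanoria and Kumar~\cite{BKK} showed that such a policy inherits the regret bounds of reference policies whose one-step losses are small. Our main lemma turns a bound on the \emph{total} loss of a static policy into a one-step bound. Under general correlations, the Bayes Selector can lose a linear amount against the optimal online policy even with one resource~\cite{CCG}. A related principle, which tracks the posterior mean of the offline solution, is developed in~\cite{KMPS}.

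\paragraph{Online Stochastic Matching:}
Feldman et al.~\cite{FMMM} first beat $1-1/e$ on bipartite graphs, and later work~\cite{MOS,HSY} reached $0.716$ for general arrival rates. D\"utting, Feldman and Molina~\cite{DFM} recently obtained $1-e^{1-e}$, matching the upper bound of~\cite{CGPV}. They use an equivalence with a scheduling problem that has one independent exponential job per offline vertex. Weighted bipartite graphs are studied in~\cite{HSY,FM,AT}. We do not claim to improve the ratios known for bipartite graphs.

\paragraph{Matroids and Submodular Welfare:}
For i.i.d.\ goods and valuations with diminishing returns, the greedy policy is $(1-1/e)$-competitive~\cite{KPV}. Online matching with matroid constraints is studied in~\cite{WW,HJPSZ}, in random-order and adversarial models, again with ratio $1-1/e$. The upper bound $1-e^{1-e}$ applies to both of our classes, since they contain bipartite matching.

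\paragraph{Discrete Concavity:}
Dughmi, Roughgarden and Yan~\cite{DRY} and Dughmi~\cite{Dughmi} showed, for use in mechanism design, that the expected matroid rank of a random sample is concave in the sampling distribution. The tree-like second differences behind this fact are a known feature of gross substitutes~\cite{HM}. Our Lemma~\ref{lem:psd} is their argument. Our contribution is to apply it to the prophet's value, with committed and uncommitted arrivals in one ground set, where it becomes a statement about online decisions. We also borrow balanced loads from the theory of polymatroids~\cite{Fujishige}, as do~\cite{HJPSZ,DFM}, and the idea of discounting offline prices from prophet inequalities~\cite{KW}.

\section{Problem Setting and Overview of Results}\label{sec:model}

As in~\cite{VB}, the index $t=T,\dots,1$ is the time to go. We identify a multiset with its vector of multiplicities, so $y+a$ is the multiset $y$ with one more copy of $a$.

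\subsection{Online Allocation with Substitutes}

There is a finite set $\Ac$ of \emph{options} and a nondecreasing objective $f:\N^{\Ac}\to\R$ with $f(0)=0$. Each arrival presents a \emph{menu}, which is a nonempty subset of $\Ac$, and \onl\ must irrevocably pick one option from it. The total reward is $f(y)$, where $y$ is the multiset of picks. We write $\Mc$ for the set of all menus and
\[
r(a,y)=f(y+a)-f(y)
\]
for the immediate reward of option $a$. Since $f$ is nondecreasing, rejecting an arrival never helps. An arrival that cannot be served is modeled by a dummy option of no value.

\begin{definition}[Gross Substitutes]\label{def:gs}
The function $f$ is \emph{\Mn-concave} if, whenever $y_a>y'_a$,
\[
f(y)+f(y')\le f(y-a+b)+f(y'+a-b)
\]
for some $b$ that is either the zero vector or an option with $y_b<y'_b$.
\end{definition}

This is the standard multi-unit form of gross substitutes, and for set functions the two notions coincide~\cite{FY,Murota}. The following problems are special cases.

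\paragraph{Online Matching.}
Options are offline vertices, a menu is the neighborhood of an online vertex, and $f(y)$ counts the distinct vertices in $y$. Picking a vertex that is already matched amounts to a rejection. This is the problem in~\cite[Section~5.2]{VB}.

\paragraph{Online Matching on a Matroid.}
There is a matroid on $\Ac$, and $f(y)$ is the rank of the support of $y$. Equivalently, the matched vertices must stay independent. Examples include nested capacities and the online construction of a forest.

\paragraph{Online Welfare Maximization.}
Goods arrive online and are assigned to agents with nondecreasing \Mn-concave valuations. An option is a pair (good, agent), and $f$ is the sum of the valuations. This includes weighted matroid rank valuations, and hence edge-weighted matching with free disposal. Edge-weighted matching without disposal is not covered.

\subsection{The Arrival Process and the Offline Benchmark}

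The menus $\theta^T,\dots,\theta^1$ are i.i.d.\ with an arbitrary law $p$ on $\Mc$. Let $Z^t\in\N^{\Mc}$ be the multiset of the last $t$ menus. For $z\in\N^{\Mc}$, let $F(z)$ be the largest value of $f$ that can be obtained by picking one option from each menu in $z$. The prophet, \off, collects $F(Z^T)$.

We identify an option $a$ with the singleton menu $\{a\}$. A decision already made is then just an arrival that leaves no choice, and $F(y)=f(y)$ for $y\in\N^{\Ac}$. Define
\[
V_t(y)=\E[F(y+Z^t)],
\]
the expected final value when \off\ takes over from state $y$ with $t$ arrivals to go. Note that $V_t(y)$ includes the reward $f(y)$ already collected. We write $\OPT=V_T(0)$, and $\ALG$ for the expected reward of \onl. A policy is \emph{$c$-competitive} if $\ALG\ge c\cdot\OPT$ on every instance.

\paragraph{The limit of diminishing returns:}
An argument that uses only the submodularity of $f$ cannot go beyond $1-1/e$, even with unlimited computation. The following is proved in Appendix~\ref{app:coverage}.

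\begin{proposition}\label{prop:coverage}
If $f$ may be an arbitrary coverage function, then no policy is $c$-competitive for any $c>1-1/e$.
\end{proposition}

\subsection{Overview of our Approach and Results}

A static rule can always guarantee regret at most $\OPT/e$. We show that a static rule pays its smallest compensation at its \emph{first} step. The Bayes Selector does at least as well as the first step of any static rule, and it does so afresh in every state. Its expected loss in a period is therefore at most a $1/e$ fraction of the remaining value per period.

For matchings this loss can be charged to the reward of the same period, so the regret is at most $\ALG/e$ and the ratio is at least $e/(e+1)$. Theorem~\ref{thm:gs} extends this argument to all gross substitutes. Theorem~\ref{thm:matching} improves it for matroids, by also accounting for the capacity left over from earlier mistakes.

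\section{Increasing Compensations and the Bayes Selector}\label{sec:tool}

From here on, $f$ is \Mn-concave.

\subsection{The Compensated Coupling}

Let $Y^t$ be the state of \onl\ before the arrival at time $t$, so that $Y^T=0$ and $Y^0$ is the final allocation. The \emph{compensation} at time $t$ is what \off\ loses by copying the decision of \onl, namely $F(Y^t+Z^t)-F(Y^{t-1}+Z^{t-1})$. Since $Y^t$ is independent of $Z^t$, its expectation is
\begin{equation}\label{eq:coupling}
c_t=U_t-U_{t-1},\qquad\text{where }U_t=\E[V_t(Y^t)].
\end{equation}
We have $U_T=\OPT$ and $U_0=\ALG$, so $\OPT-\ALG=\sum_t c_t$. This is the compensated coupling of~\cite{VB}. The smallest expected compensation available in state $y$ is
\[
\delta_t(y)=V_t(y)-\sum_{S\in\Mc}p_S\max_{a\in S}V_{t-1}(y+a).
\]

\subsection{The Compensations of a Static Rule}

\begin{definition}[Static Rule]
A \emph{static rule} specifies, for each menu, a distribution over its options. It is applied independently to each arrival, regardless of the state. Its picks are therefore i.i.d., and we identify the rule with their law $x$. We write $R_t(x,y)$ for the expected final value when it is applied to $t$ arrivals starting from state $y$.
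\end{definition}

\begin{example}
Take Online Matching with $T=2$ and menus $\{1\},\{2\},\{1,2\}$ of probabilities $\frac14,\frac14,\frac12$. Consider the rule that flips a fair coin on $\{1,2\}$. Its first decision is a mistake if the first arrival is flexible and the second needs the chosen vertex, which has probability $\frac18$. Its second decision is a mistake if the second arrival is flexible and the coin selects the used vertex, which has probability $\frac14$. The regret is $\frac38$, and the first step pays less than its share.
\end{example}

To generalize the example we need to know that whole menus are substitutes for \off. This is a case of the theorem that \Mn-concavity is preserved under transformation by a network, applied to the bipartite graph that joins each menu to its options.

\begin{proposition}[{\cite[Section~9.6]{Murota}}]\label{prop:induction}
If $f$ is \Mn-concave on $\N^{\Ac}$, then $F$ is \Mn-concave on $\N^{\Mc}$.
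\end{proposition}

For matroids this is the classical fact that the sets of arrivals which can be matched simultaneously form a matroid. For $z\in\N^{\Mc}$ and menus $A,B$, possibly equal, define
\[
h_z(A,B)=F(z+A)+F(z+B)-F(z)-F(z+A+B).
\]

\begin{lemma}[cf.~\cite{HM,DRY}]\label{lem:psd}
The matrix $h_z$ has nonnegative entries and is positive semidefinite.
\end{lemma}

\begin{proof}
Apply Definition~\ref{def:gs} to $F$ at the pair $(z+A+B,\,z)$ and the coordinate $A$. The only possible choice is $b=0$, and it gives $h_z(A,B)\ge0$.

Next we claim that, for all menus $A,B,C$,
\begin{equation}\label{eq:ultra}
h_z(A,C)\ge\min\{h_z(A,B),\,h_z(B,C)\}.
\end{equation}
This is trivial if $B\in\{A,C\}$. Otherwise, apply the definition to the pair $(z+A+C,\,z+B)$ and the coordinate $A$. The possible choices are $b=0$ and $b=B$, so
\[
F(z+A+C)+F(z+B)\le\max\{F(z+C)+F(z+A+B),\ F(z+B+C)+F(z+A)\}.
\]
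Subtracting both sides from $F(z+A)+F(z+B)+F(z+C)-F(z)$ gives~\eqref{eq:ultra}.

By~\eqref{eq:ultra}, for each $\tau>0$ the relation $h_z(A,B)\ge\tau$ is symmetric and transitive. Its indicator matrix is thus a sum of disjoint all-ones diagonal blocks, and is positive semidefinite. The matrix $h_z$ is the integral of these matrices over $\tau>0$.
\end{proof}

In particular $F$ has diminishing returns: $F(z+A)-F(z)$ is nonincreasing in $z$. We now prove our main lemma.

\begin{lemma}[Increasing Compensations]\label{lem:main}
Fix a state $y$, a time $t\ge1$ and a static rule $x$. The expected compensations paid by $x$ in its successive steps from $(t,y)$ are nondecreasing. Consequently,
\begin{equation}\label{eq:main}
\delta_t(y)\ \le\ V_t(y)-\sum_{a}x_aV_{t-1}(y+a)\ \le\ \frac{V_t(y)-R_t(x,y)}{t}.
\end{equation}
\end{lemma}

\begin{proof}
View both $x$ and $p$ as distributions on $\Mc$, with $x$ supported on singletons. For $0\le k\le t$, let $g_k$ be the expected value of $F$ on $y$ together with $k$ draws from $x$ and $t-k$ draws from $p$, all independent. Then $g_0=V_t(y)$ and $g_t=R_t(x,y)$, and the $k$-th step of the rule has expected compensation $g_{k-1}-g_k$.

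Fix $0\le k\le t-2$, and let $z$ consist of $y$, $k$ draws from $x$ and $t-k-2$ draws from $p$. Expanding over the two remaining draws, with $d=x-p$,
\[
g_{k+2}-2g_{k+1}+g_k=\E\sum_{A,B}d_Ad_B\,F(z+A+B)=-\E\sum_{A,B}d_Ad_B\,h_z(A,B)\le0.
\]
The second equality holds because $\sum_A d_A=0$, and the inequality is Lemma~\ref{lem:psd}. So the compensations are nondecreasing, and the first is at most their average $(g_0-g_t)/t$. This is the second inequality in~\eqref{eq:main}. The first holds because the maximum over a menu is at least any average over it.
\end{proof}

We make three remarks.
\begin{itemize}
\item The lemma concerns expectations. On a single sample path, many wrong decisions may lie on one alternating path, so that each alone costs a unit while together they cost only a unit.
\item The lemma also gives a lower bound. Any policy that keeps one static rule for its first $k$ steps has value at most $g_k$, and hence regret at least $k\,\delta_t(y)$.
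\item Static rules appear only in the analysis. The policy below never computes one, so we may choose a different rule in every state.
\end{itemize}

\subsection{The Bayes Selector Policy}

Let $m_t(a,y)=V_{t-1}(y+a)-V_{t-1}(y)$ be the expected value of option $a$ in hindsight. By monotonicity and diminishing returns,
\begin{equation}\label{eq:range}
0\le F(y+a+z)-F(y+z)\le r(a,y)\quad\text{for all }z,
\end{equation}
so $0\le m_t(a,y)\le r(a,y)$. The difference $r(a,y)-m_t(a,y)$ is the opportunity cost of $a$.

\begin{definition}[Accurate Oracle]
An oracle is \emph{$\varepsilon$-accurate} if, given $t$, $y$ and a menu $S$, it uses fresh randomness to return estimates $\hat m(a)$ with
\[
\E\max_{a\in S}|\hat m(a)-m_t(a,y)|\le\frac{\varepsilon}{2}\max_{a\in S}r(a,y).
\]
\end{definition}

Averaging the middle term of~\eqref{eq:range} over $N=\lceil 2\ln(2|\Ac|)/\varepsilon^2\rceil$ simulated futures gives such an oracle. Indeed, by Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the expected largest error is at most $\sqrt{\ln(2|\Ac|)/(2N)}\,\max_{a\in S}r(a,y)$. Each evaluation of $F$ is a valuated matroid intersection problem, which is solvable in polynomial time given values of $f$~\cite{Murota96}.

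\begin{algorithm}[ht]
\caption{Bayes Selector with Discount $\beta$}\label{alg:bayes}
\begin{algorithmic}[1]
\Require An $\varepsilon$-accurate oracle and a discount $\beta\in(0,1]$.
\Ensure One option for each arrival.
\State $Y^T\gets0$.
\For{$t=T,\dots,1$}
\State Observe $\theta^t$ and obtain the estimates $\hat m(a)$, $a\in\theta^t$.
\State Let $S^+=\{a\in\theta^t: r(a,Y^t)>0\}$, or $S^+=\theta^t$ if this set is empty.
\State Pick any $a\in S^+$ maximizing $(1-\beta)\,r(a,Y^t)+\beta\,\hat m(a)$, and set $Y^{t-1}\gets Y^t+a$.
\EndFor
\end{algorithmic}
\end{algorithm}

Call $(1-\beta)r(a,y)+\beta m_t(a,y)$ the \emph{score} of $a$. It equals the immediate reward minus $\beta$ times the opportunity cost. Scores are nonnegative, and options with no immediate reward have score zero, so $S^+$ always contains an option of highest score. Hence, on a menu $S$,
\begin{equation}\label{eq:score}
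\E[\text{score of the chosen option}]\ \ge\ (\text{highest score in }S)-\beta\varepsilon\max_{a\in S}r(a,y).
\end{equation}

\begin{remark}
On a matroid every compensation is $0$ or $1$. Maximizing $m_t(a,y)$ is then the same as minimizing the probability that \off\ disagrees with $a$. So for $\beta=1$ and $\varepsilon=0$, Algorithm~\ref{alg:bayes} is exactly the Bayes Selector of~\cite{VB}, with ties between matching and rejecting resolved in favor of matching. All other ties may be broken arbitrarily.
\end{remark}

\section{Competitive Guarantees for Online Matching}\label{sec:matching}

\begin{theorem}\label{thm:matching}
For Online Matching on any matroid, with any horizon and any arrival distribution, the Bayes Selector (Algorithm~\ref{alg:bayes} with $\beta=1$) satisfies
\[
\ALG\ \ge\ \Big(1-\frac{2}{3e}-\varepsilon\Big)\OPT.
\]
\end{theorem}

We need two lemmas. The first provides a single static rule that can be compared with \off\ at all horizons at once. Let $\ell(y)$ be the probability that a menu contains an option not spanned by $y$. The policy gains one unit on exactly these menus, so
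\begin{equation}\label{eq:alg}
\ALG=\sum_{t=1}^T\E[\ell(Y^t)].
\end{equation}

\begin{lemma}[Balanced Rule]\label{lem:balanced}
For every state $y$ there are a static rule $x$, positive integers $n_i$ and loads $s_i\in[0,1]$ such that, for every integer $k\ge0$,
\begin{enumerate}
\item[(a)] $\sum_i n_is_i=\ell(y)$;
\item[(b)] $V_k(y)\le f(y)+\sum_i n_i\min\{1,ks_i\}$;
\item[(c)] $R_k(x,y)\ge f(y)+\sum_i n_i(1-e^{-ks_i})$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:balanced}. In a bipartite graph, the rule spreads demand over the free vertices as evenly as possible, and $n_i$ of them are each picked with probability $s_i$ per period.

The second lemma says that past losses leave usable capacity behind. Given the extra arrivals of a longer horizon, \off\ could recover them.

\begin{lemma}[Past Compensations Leave Slack]\label{lem:slack}
For any policy and any $t\le k\le T$,
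\[
\E[V_k(Y^t)]\ \ge\ U_k\ =\ U_t+c_{t+1}+\dots+c_k.
\]
\end{lemma}

\begin{proof}
Picks are never undone, so $Y^t\ge Y^k$, and $V_k$ is nondecreasing. The equality follows from~\eqref{eq:coupling}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Let $\kappa=1-2/e$. Fix $t$ and define the weights
\[
w_t=1,\qquad w_k=\frac{\kappa t^2}{k(k-1)}\quad(t<k\le T),\qquad w_{T+1}=0.
\]
They are nonincreasing, so
\[
G_t(y)=\sum_{k=t}^T(w_k-w_{k+1})V_k(y)
\]
is a convex combination of $V_t(y),\dots,V_T(y)$. By Lemma~\ref{lem:slack} and summation by parts,
\begin{equation}\label{eq:Glower}
\E[G_t(Y^t)]\ \ge\ U_t+\sum_{k=t+1}^Tw_kc_k.
\end{equation}

We next bound $G_t$ from above. Fix $y$ and take the rule $x$ from Lemma~\ref{lem:balanced}. By part (b), $G_t(y)\le f(y)+\sum_in_iH(s_i)$, where
\[
H(s)=\min\{1,ts\}+\sum_{k=t+1}^Tw_k\big(\min\{1,ks\}-\min\{1,(k-1)s\}\big).
\]
We claim that, with $u=ts$,
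\begin{equation}\label{eq:scalar}
H(s)\le1-e^{-u}+\frac ue.
\end{equation}
If $u=0$, both sides vanish. If $u\ge1$, then $H(s)=1$ and $e^{-u}\le u/e$. Suppose that $0<u<1$. The number $\frac1{k(k-1)}$ is the average of $\tau^{-2}$ over $[k-1,k]$, so it is at most the average over any initial part of that interval. The difference of minima in the $k$-th term of $H$ is $s$ times the length of $[k-1,k]\cap[0,1/s]$. Therefore
\[
H(s)\le u+\kappa t^2s\int_t^{1/s}\frac{d\tau}{\tau^2}=u+\kappa u(1-u).
\]
The function $(1-e^{-u})/u=\int_0^1e^{-uv}\,dv$ is convex, with value $1-1/e$ and derivative $-\kappa$ at $u=1$. It is thus at least $1-1/e+\kappa(1-u)$. Multiplying by $u$ proves~\eqref{eq:scalar}.

Parts (a) and (c) of Lemma~\ref{lem:balanced}, together with~\eqref{eq:scalar}, give $G_t(y)-R_t(x,y)\le t\,\ell(y)/e$. Lemma~\ref{lem:main} gives $t\,\delta_t(y)\le V_t(y)-R_t(x,y)$. Hence, in every state,
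\begin{equation}\label{eq:pointwise}
t\,\delta_t(y)+G_t(y)-V_t(y)\ \le\ \frac{t\,\ell(y)}{e}.
\end{equation}

By~\eqref{eq:score}, the policy has $c_t\le\E[\delta_t(Y^t)]+\varepsilon\,\E[\ell(Y^t)]$. Take expectations in~\eqref{eq:pointwise} at $y=Y^t$, use~\eqref{eq:Glower}, and divide by $t$:
\begin{equation}\label{eq:step}
c_t+\sum_{k=t+1}^T\frac{\kappa t}{k(k-1)}\,c_k\ \le\ \Big(\frac1e+\varepsilon\Big)\E[\ell(Y^t)].
\end{equation}

Now sum~\eqref{eq:step} over $t$. For $k\ge2$, the total coefficient of $c_k$ is
\[
1+\frac{\kappa}{k(k-1)}\sum_{t=1}^{k-1}t=1+\frac\kappa2=\frac32-\frac1e.
\]
Also $c_1=0$, because the last arrival is matched whenever possible. Using~\eqref{eq:alg}, we obtain
\[
\Big(\frac32-\frac1e\Big)(\OPT-\ALG)\le\Big(\frac1e+\varepsilon\Big)\ALG.
\]
Adding $(\OPT-\ALG)/e$ to both sides gives $\frac32(\OPT-\ALG)\le(\frac1e+\varepsilon)\OPT$, which implies the theorem.
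\end{proof}

\begin{remark}
A resource with several units can be replaced by identical unit copies without changing the policy. With an exact oracle, the same policy therefore satisfies both Theorem~\ref{thm:matching} and the constant regret bound of~\cite[Section~5]{VB}. That bound asks for estimation errors that are summable over time. Theorem~\ref{thm:matching} tolerates a constant error, so the number of simulated futures per decision does not depend on $T$.
\end{remark}

\section{Competitive Guarantees for Gross Substitutes}\label{sec:gs}

With general rewards, the option that is best in hindsight may have a small immediate reward, so the charging argument based on~\eqref{eq:alg} is not available. The discount lets the policy trade these two quantities at the right rate.

\begin{theorem}\label{thm:gs}
Let $f$ be any nondecreasing \Mn-concave objective with $f(0)=0$, and let $0\le\varepsilon<1/e$. For any horizon and any arrival distribution, Algorithm~\ref{alg:bayes} with $\beta=(1-e\varepsilon)\frac{e}{e+1}$ satisfies
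\[
\ALG\ \ge\ \beta\cdot\OPT\ \ge\ \Big(\frac{e}{e+1}-2\varepsilon\Big)\OPT.
\]
\end{theorem}

The static rule we use here imitates the average behavior of \off. Its analysis is the standard one for submodular objectives (see, e.g.,~\cite{KPV}). Write $v_t(y)=V_t(y)-f(y)$ for the value still to be collected.

\begin{lemma}[Imitation Rule]\label{lem:imitation}
For every $t\ge1$ and every state $y$ there is a static rule $x$ with
\[
\sum_ax_a\,r(a,y)\ge\frac{v_t(y)}{t}\qquad\text{and}\qquad V_t(y)-R_t(x,y)\le\frac{v_t(y)}{e}.
\]
\end{lemma}

\begin{proof}
Draw $t$ menus, let \off\ choose optimally from state $y$, and select one of the $t$ arrivals uniformly at random. Define the rule on a menu $S$ as the conditional law of \off's pick for that arrival, given that its menu is $S$. The selected menu has law $p$. So if $O$ is the multiset of \off's picks, then $\E[O_a]=tx_a$.

For any fixed $y'\ge y$, monotonicity and diminishing returns give
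\[
f(y+O)\le f(y'+O)\le f(y')+\sum_aO_a\,r(a,y').
\]
Taking expectations,
\[
\sum_ax_a\,r(a,y')\ \ge\ \frac{V_t(y)-f(y')}{t}.
\]
The case $y'=y$ is the first claim. Applied at the successive states of the rule, the inequality shows that the expected gap to $V_t(y)$ after each step is at most $1-1/t$ times the gap before it. After $t$ steps the gap is at most $(1-1/t)^tv_t(y)\le v_t(y)/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
Let $\eta=e\varepsilon$, so that $1-\beta-\beta/e=\eta$. Consider the potential
\[
\Psi_t(y)=(1-\beta)f(y)+\beta V_t(y).
\]
We have $\Psi_T(0)=\beta\cdot\OPT$ and $\Psi_0=f$. It therefore suffices to show that $\E[\Psi_{t-1}(Y^{t-1})\mid Y^t=y]\ge\Psi_t(y)$.

Fix $t$ and $y$, and write $v=v_t(y)$ and $\Delta=V_t(y)-V_{t-1}(y)$. The score of an option $a$ is $\Psi_{t-1}(y+a)-\Psi_{t-1}(y)$, while $\Psi_t(y)-\Psi_{t-1}(y)=\beta\Delta$. So we must show that the expected score of the chosen option is at least $\beta\Delta$.

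Take the rule $x$ from Lemma~\ref{lem:imitation}. By Lemma~\ref{lem:main},
\[
\sum_ax_a\,m_t(a,y)\ \ge\ \Delta-\frac{V_t(y)-R_t(x,y)}{t}\ \ge\ \Delta-\frac{v}{et}.
\]
The expected score of the rule is thus at least
\[
(1-\beta)\frac vt+\beta\Big(\Delta-\frac{v}{et}\Big)=\beta\Delta+\eta\,\frac vt.
\]
The highest score in the menu is, in expectation, at least this large. This proves the theorem when $\varepsilon=0$.

In general, the highest score in a menu $S$ is at least $(1-\beta)\max_{a\in S}r(a,y)$, and $\beta/(1-\beta)\le e$. By~\eqref{eq:score}, the chosen option earns in expectation at least a fraction $1-\eta$ of the highest score. By diminishing returns, $V_k(y)-V_{k-1}(y)$ is nonincreasing in $k$, so $0\le\Delta\le v/t$. Since $\beta\le1-\eta$, the expected score of the chosen option is at least
\[
(1-\eta)\Big(\beta\Delta+\eta\,\frac vt\Big)\ \ge\ (1-\eta)\beta\Delta+\eta\beta\Delta\ =\ \beta\Delta.\qedhere
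\]
\end{proof}

\section{Conclusions}

The Bayes Selector was designed for markets in which arrivals concentrate. We have shown that it also performs well without concentration, provided that arrivals are i.i.d.\ and are substitutes. The reason is that a static rule's first commitment is its cheapest, and the Bayes Selector never pays more than a first commitment costs.

Our ratios are not known to be tight. The exact ratio of the Bayes Selector for Online Matching lies between $0.754$ and $0.821$. The best ratio of any policy for gross substitutes lies between $0.731$ and $0.821$. We also do not know whether the discount in Theorem~\ref{thm:gs} is necessary. Finally, Lemma~\ref{lem:main} compares the Bayes Selector only with rules that stay fixed for a while. A version for fully adaptive policies, even with a logarithmic loss, would relate its regret to the optimal regret with no dependence on the number of resources.

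\appendix

\section{Coverage Objectives}\label{app:coverage}

\begin{proof}[Proof of Proposition~\ref{prop:coverage}]
Fix $T$, an integer $K$ and $q\in(0,1)$. The options are the pairs $(k,i)$ with $1\le k\le K$ and $1\le i\le T$, together with a dummy option. Option $(k,i)$ covers the points of $\{1,\dots,T\}^K$ whose $k$-th coordinate is $i$, and $f$ is the fraction of points covered. Each arrival activates each coordinate independently with probability $q$. Its menu consists of the dummy option and all pairs $(k,i)$ with $k$ active.

With probability $1-(1-q^T)^K$, some coordinate is active in all $T$ arrivals. In that case \off\ covers every point. Hence $\OPT\to1$ as $K\to\infty$.

For any online policy, each arrival activates a previously used coordinate with probability at most $Tq$. So with probability at least $1-T^2q$, all non-dummy picks use distinct coordinates, and they cover a fraction at most $1-(1-1/T)^T$. Thus $\ALG\le1-(1-1/T)^T+T^2q$ for every $K$. Choosing $T$ large, then $q$ small, then $K$ large completes the proof.
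\end{proof}

\section{The Balanced Rule}\label{app:balanced}

We use the polymatroid form of Rado's theorem~\cite{McDiarmid}. Let $\rho$ be a matroid rank function, let $s\ge0$, and let $\mathcal{J}$ be a family of subsets of the ground set with masses $p_S\ge0$. Suppose that
\[
\sum_{S\in J}p_S\le s\,\rho\Big(\bigcup_{S\in J}S\Big)\qquad\text{for all }J\subseteq\mathcal{J}.
\]
Then each mass $p_S$ can be split among the elements of $S$ so that every set $X$ receives total mass at most $s\,\rho(X)$.

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
For $X\subseteq\Ac$, let $\rho(X)=f(y+X)-f(y)$. This is the rank function of a matroid on $\Ac$, whose set of loops $X_0$ consists of the options spanned by $y$. Let $\lambda(X)=\sum_{S\subseteq X}p_S$.

As long as $X_{i-1}\ne\Ac$, choose a flat $X_i\supsetneq X_{i-1}$ of $\rho$ that maximizes
\[
s_i=\frac{\lambda(X_i)-\lambda(X_{i-1})}{n_i},\qquad\text{where }n_i=\rho(X_i)-\rho(X_{i-1})\ge1.
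\]
Clearly $s_i\in[0,1]$. The loads are nonincreasing, because $X_{i+1}$ was a candidate at step $i$ and its ratio there is a weighted average of $s_i$ and $s_{i+1}$.

\emph{Part (a).} By telescoping, $\sum_in_is_i=1-\lambda(X_0)=\ell(y)$.

\emph{Part (b).} For any $j$, the menus contained in $X_j$ contribute rank at most $\rho(X_j)$ in total, and every other menu contributes at most one. Hence
\[
V_k(y)-f(y)\le\rho(X_j)+k\,(1-\lambda(X_j))=\sum_{i\le j}n_i+k\sum_{i>j}n_is_i.
\]
Take $j$ to be the number of indices $i$ with $ks_i\ge1$.

\emph{Part (c).} Say that a menu has \emph{level} $i$ if it is contained in $X_i$ but not in $X_{i-1}$. These menus have total mass $n_is_i$. Define a matroid of rank $n_i$ on $X_i$ by $\rho_i(X)=\rho(X\cup X_{i-1})-\rho(X_{i-1})$.

Let $J$ be a nonempty family of level-$i$ menus, and let $X$ be the flat spanned by their union together with $X_{i-1}$. By the choice of $X_i$,
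\[
\sum_{S\in J}p_S\le\lambda(X)-\lambda(X_{i-1})\le s_i\big(\rho(X)-\rho(X_{i-1})\big)=s_i\,\rho_i\Big(\bigcup_{S\in J}S\Big).
\]
By Rado's theorem, the level-$i$ menus can be split so that each $X\subseteq X_i$ receives mass at most $s_i\rho_i(X)$ from them. Doing this at every level, and treating menus contained in $X_0$ arbitrarily, defines the static rule $x$.

Run the rule, and let $P_i\subseteq X_i$ be the set of options picked so far from level-$i$ menus. The next arrival increases $\rho_i(P_i)$ if it has level $i$ and its pick lies outside the $\rho_i$-span of $P_i$. This has probability at least $s_i(n_i-\rho_i(P_i))$. After $k$ arrivals, therefore,
\[
\E[n_i-\rho_i(P_i)]\le n_i(1-s_i)^k\le n_ie^{-ks_i}.
\]
Finally, $P_1\cup\dots\cup P_{i-1}\subseteq X_{i-1}$, so by submodularity adding $P_i$ to this union raises $\rho$ by at least $\rho_i(P_i)$. The rule thus gains at least $\sum_i\rho_i(P_i)$, and taking expectations proves (c).
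\end{proof}

\end{document}
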